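# Asymptotically Optimal Schedules for Estimating Infectious Disease Prevalence in Real Time under Repeated Testing and Isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how a testing and isolation program should schedule its tests if it must also report prevalence every day. Suppose that it can afford one test per person every $m$ days, that at most $a$ new infections are expected per day, and that there are no undetected recoveries or returns from isolation. For perfect tests, we show that the minimax mean squared error of the estimated number infectious, averaged over days, is

$$\Big(\frac{3}{\pi^2}+o(1)\Big)\frac{\rho}{\rho-1}\,a\,m\log^2 m .$$

Here $\rho>1$ is the factor by which infectious person-days may exceed those of a fixed $m$-day rotation at the same incidence. The limit has $m\to\infty$, follow-up length and $a$ large relative to $m$, and vanishing cumulative incidence. The minimum is over all estimators and all adaptive programs of individual tests. By comparison, the Horvitz–Thompson estimator and the test-positive rate have error at least of order $am^2$ under standard regimens. The optimum is attained by placing equal shares of the population on cycles of every length below a maximum and using an explicit unbiased estimator. This estimator allows transmission, symptomatic testing and contact tracing, provided the schedules of uninfected individuals do not influence them. With known imperfect sensitivity, perfect specificity and no constraint on infectious person-days, the optimal order remains $am\log^2m$.

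## 1. Introduction

Longitudinal testing programs serve two purposes. They isolate infectious individuals, and they estimate how many infectious individuals remain. The effect of the testing schedule on detection has been studied in detail (Mahmoody, Kornaropoulos and Upfal, 2015; Larremore et al., 2021). For estimation, the schedule has mainly been treated as a source of bias.

Schnell, Wascher and Rempala (2024) showed that repeated testing biases the *test-positive rate* (TPR), and corrected the bias with a Horvitz–Thompson (HT) estimator. Lee, Yang, Rempala and Schnell (2026) gave this estimator a counterfactual justification and extended it to symptomatic testing and contact tracing. Because the daily estimates are noisy, Lee, Rempala and Schnell (2026) filter them under a local linear trend model, accepting some bias. Kettlitz et al. (2026) compare the precision of three protocols for estimating incidence. None of these papers optimizes over schedules.

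We therefore ask how precisely current prevalence can be known for a given number of tests, and how much isolation must be given up to reach that precision. Suppose a fraction $1/m$ of the population is tested daily and $a$ people are infected per day. The number infectious is then of order $am$, so a sampling calculation suggests a mean squared error of order $am^2$. We show that the HT estimator does no better than this, but that order $am\log^2m$ is attainable without bias and without smoothness of the incidence curve. For perfect tests we determine the optimal constant and its dependence on isolation performance, in a limit with large $m$, long follow-up, many daily cases and low cumulative incidence. Throughout, infections persist until detected, removal is permanent, there are no false positives, and the schedules of uninfected individuals do not affect the epidemic.

Several ingredients have precedents.

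- Rotation sampling uses repeated units to improve estimates of a current level (Patterson, 1950; Nijman, Verbeek and van Soest, 1991).
- In interval censoring, nearby inspection times yield a logarithmic gain under a fixed inspection density (Groeneboom and Wellner, 1992; Birgé, 1999).
- Private continual counting assembles a running total from many time scales (Dwork et al., 2010), with sharp log-squared error bounds (Henzinger, Upadhyay and Upadhyay, 2023). The closest idea to our design is that of Erlingsson et al. (2019), who assign each user a random dyadic scale. There the constraint is privacy. Here short scales cost more tests, and the schedule also determines who remains infectious.
- Our weights and lower bound are guided by the duality between flows and potentials in electrical networks (Doyle and Snell, 1984). The lower bound uses the van Trees argument (Gill and Levit, 1995).

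Section 2 sets out the model. Section 3 solves the design problem for scheduled testing with perfect tests. Section 4 adds symptoms, contact tracing and false negatives. Section 5 evaluates the error at several budgets, and Section 6 discusses limitations. Full proofs are in the Appendix.

## 2. Formulation

We use the states of Lee, Yang, Rempala and Schnell (2026). On each day $t=1,\dots,T$, each of $M$ individuals is Well, Infectious or Removed, with indicators $W_i(t),I_i(t),R_i(t)$. A subscript $+$ denotes a population total. Everyone is Well at time 0. The *onset* $O_i\in\{1,\dots,T,\infty\}$ is the first infectious day of individual $i$. The indicators of a test and of a positive result are $D_i(t)$ and $Y_i(t)$. Removal begins on the day after a positive result and occurs in no other way.

The cumulative number of infections is

$$A(t)=\#\{i:O_i\le t\}=M-W_+(t)=I_+(t)+R_+(t).$$

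Since $R_+(t)$ is observed, an estimate of $A(t)$ gives estimates of $W_+(t)$ and $I_+(t)$ with the same squared error. Prevalence is $I_+(t)$ divided by the known quantity $M-R_+(t)$. All estimators operate in *real time*: $\hat A(t)$ uses only data through day $t$.

A *program* selects nonremoved individuals for *scheduled* tests, using earlier data and its own randomization. Tests prompted by symptoms or contact tracing are called *triggered*. Tests are individual and binary, and a test that is both scheduled and triggered counts as one scheduled test.

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $a$ | Bound on the expected number of onsets per day |
| $m$ | Budget: one scheduled test per $m$ person-days |
| $\rho$ | Permitted infectious load, relative to a fixed rotation |
| $G,\ b,\ w$ | Cycle length, longest cycle, and probability of each shorter cycle |
| $\eta$ | Test sensitivity |
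| $H_b,\ c$ | $H_b=\sum_{g=1}^b1/g$ and $c=3/\pi^2$ |

### 2.1 Assumptions

**Assumption 1 (No undetected recoveries or clearance).** The only transitions are from Well to Infectious and from Infectious to Removed.

**Assumption 2 (Known sensitivity and perfect specificity).** $Y_i(t)=D_i(t)I_i(t)F_i(t)$, where the $F_i(t)$ are independent Bernoulli$(\eta)$ variables, independent of the program's randomization, and $\eta\in(0,1]$ is known.

**Assumption 3 (Exchangeability).** There is a random element $V$, independent of the program's randomization and the $F_i(t)$, such that the onsets and triggers on day $t$ are determined by $V$ and the records of individuals with onset before $t$. A record consists of the onset day and the tests and results before day $t$.

**Assumption 4 (Bounded incidence).** The number $n_x$ of onsets on day $x$ satisfies $\mathbb E n_x\le a$ for every $x$.

**Simplifying Assumption 5 (Perfect scheduled tests only).** $\eta=1$ and there are no triggered tests.

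Assumption 3 says that the schedules of individuals who are still Well do not influence the epidemic. The variable $V$ may contain a contact network, susceptibilities, symptoms and outside exposures. Isolation may prevent transmission, and positive results may trigger tests of contacts.

We call a mechanism satisfying the assumptions in force an *epidemic*. An *independent epidemic* has no triggered tests and has independent onsets with $\mathbb P[O_i=x]=\theta_x/M$, where $\theta_x\le a$.

### 2.2 Budget, Load and Risk

A program has *budget* $m$ if its expected number of scheduled tests is at most $MT/m$ under every epidemic. It has *load* at most $\rho$ if, under every epidemic,

$$\frac1T\sum_{t=1}^T\mathbb E I_+(t)\le\rho\,\frac{a(m+1)}2. \tag{1}$$

The benchmark $a(m+1)/2$ is the steady-state number infectious under a staggered $m$-day rotation with perfect tests and incidence $a$. The value $\rho=\infty$ imposes no constraint.

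The *risk* of a program and its estimators is the supremum over epidemics of

$$\frac1T\sum_{t=1}^T\mathbb E\{\hat A(t)-A(t)\}^2 .$$

Let $\mathcal R(m,\rho)$ be the infimum of the risk over all estimators and all programs with budget $m$ and load at most $\rho$. Unless stated otherwise, limits are taken along any sequence with

$$m\to\infty,\qquad T/m\to\infty,\qquad a/m\to\infty,\qquad \kappa:=aT/M\to0. \tag{2}$$

## 3. Precision under Scheduled Testing

Assumptions 1–5 hold throughout this section.

### 3.1 Error of the Horvitz–Thompson Estimator

Without symptoms, tracing, clearance or other stratifying variables, the HT estimator has the form

$$\hat W_+(t)=\omega(t)\sum_iD_i(t)\{1-Y_i(t)\}. \tag{3}$$

Whether known or estimated, the weight $\omega(t)$ depends only on earlier data and on who is tested on day $t$. The TPR corresponds to $\omega(t)=\{M-R_+(t)\}/D_+(t)$.

**Theorem 1 (Error of estimators with a common weight).** *Fix $m\ge2$, $T$ and $0<\lambda<1/T$, and consider the independent epidemic with $\theta_x=a=\lambda M$. Let individuals follow, until removal, independent and identically distributed preassigned sets $Z$ of test days, with $0<\mathbb P[t\in Z]\le1/m$. Put $\zeta_t=\mathbb E[(t-U)\mathbf 1\{t\in Z\}]$, where $U$ is the last day of $Z$ before $t$, or 0 if there is none. If $\omega(t)$ does not use the results of day $t$, then (3) satisfies*

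$$\liminf_{M\to\infty}\ a^{-1}\,\mathbb E\{\hat W_+(t)-W_+(t)\}^2\ \ge\ (1-\lambda T)^3(m-1)^2\zeta_t .$$

The sum $\sum_{t\le T}\zeta_t$ is the expected day of the last scheduled test. For any regimen that keeps testing everyone throughout a long follow-up, $\zeta_t$ therefore averages nearly 1. At low cumulative incidence, the average error is then at least about $a(m-1)^2$.

### 3.2 A Multiscale Regimen and an Unbiased Estimator

Choose an integer $b>m$ such that

$$w=\frac{1/m-1/b}{H_b-1}$$

satisfies $(b-1)w\le1$. In the *multiscale regimen*, each individual independently draws a cycle length $G$ with

$$\mathbb P[G=g]=w\quad(1\le g<b),\qquad \mathbb P[G=b]=1-(b-1)w .$$

The individual is tested every $G$ days until removal, starting on a uniformly chosen day in $\{1,\dots,G\}$. Since $\mathbb E[1/G]=1/b+w(H_b-1)=1/m$, the budget is met in expectation on each day.

The motivation is as follows. About $a2^r$ infections began between $2^r$ and $2^{r+1}$ days ago. A fraction of order $2^r/(m\log m)$ of the population is on cycles of comparable length, so this block of infections should be measurable with variance of order $am\log m$. Only about $\log m$ blocks contain undetected cases.

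To make this exact, extend each schedule periodically to all integers. It partitions time into *gaps* $(u,v]$ between consecutive scheduled days. The probability that none of the days $t-n,\dots,t$ is scheduled is

$$h(n)=\mathbb E\Big(1-\frac{n+1}{G}\Big)_+ .$$

Call an array $J(j,k)$, $0\le j<k\le b-1$, *balanced* if

$$\sum_{j\le n<k}J(j,k)=h(n)\qquad\text{for every }n\ge0. \tag{4}$$

Both sides vanish when $n\ge b-1$. Set $J=0$ outside its range, and give each gap the weight

$$\psi_t(u,v)=\mathbf 1\{v\le t\}\Big\{1+\frac{v-u}{w}\,J(t-v,t-u)\Big\}.$$

Our estimator is

$$\hat A(t)=\sum_i\sum_{v\le t}Y_i(v)\,\psi_t(v-G_i,v). \tag{5}$$

Each detected case counts once for itself, and cases on shorter cycles also stand in for cases not yet detected. Define

$$\|J\|^2=\sum_{j<k}(k-j)^2J(j,k)^2,\qquad \mathcal V(J)=\frac{\|J\|^2}{w}+\frac{\mathbb EG-1}{2}.$$

**Theorem 2 (Unbiased estimator and its error).** *Under the multiscale regimen, for every balanced $J$, every epidemic and every day $t$,*

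$$\mathbb E\{\hat A(t)-A(t)\}=0,\qquad \mathbb E\{\hat A(t)-A(t)\}^2\le a\mathcal V(J),\qquad \mathbb EI_+(t)\le a\,\frac{\mathbb EG+1}2 .$$

*Both inequalities are equalities if $t\ge b$ and $\mathbb En_x=a$ for all $x$.*

Condition (4) gives each infection expected weight 1, whatever its onset day. Exchangeability makes the errors of different infections uncorrelated. The theorem involves no limit.

### 3.3 Computing the Weights

It remains to find balanced arrays of small norm.

**Theorem 3 (Explicit weights).**

*(a) The array*

$$J^{\circ}(j,k)=\frac{1-kw}{k(k+1)}$$

*is nonnegative and balanced, and*

$$\|J^\circ\|^2=\sum_{k=1}^{b-1}\frac{(1-kw)^2(2k+1)}{6k(k+1)}\le\frac{H_b}{3}.$$

*(b) The array $J^*$ defined in (9) of the Appendix is balanced, and*

$$\|J^*\|\le(c\log b+3/2)^{1/2}+(4c+b/m)^{1/2}.$$

The elementary weights in (a) lose only a factor $\pi^2/9\approx1.10$ in the leading term. The weights in (b) discretize the scale-invariant kernel $c\log(y/x)/(y-x)^2$.

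### 3.4 The Trade-off between Isolation and Estimation

Our main result is that no other program or estimator improves on the leading term.

**Theorem 4 (Minimax risk).** *Under Assumptions 1–5, for each fixed $\rho\in(1,\infty]$ and in the limit (2),*

$$\mathcal R(m,\rho)=\Big(\frac3{\pi^2}+o(1)\Big)\frac{a\,m\log^2m}{1-1/\rho}.$$

*For finite $\rho$, this is attained by the multiscale regimen with $b=\lfloor\rho m\rfloor$ and the estimator (5) with $J=J^*$.*

The lower bound covers biased estimators and adaptive programs. Its proof perturbs the incidence $n$ days before the target day by roughly $1/(n+1)$, which moves the target by about $\log m$. Summed over target days, a single test carries at most $\pi^2/3$ normalized units of information about these perturbations, whatever the time since the previous test. Tests that follow long gaps carry almost none. The load constraint forces a fraction $1/\rho$ of the budget to be spent on such tests.

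For example, accepting twice the load of a fixed rotation gives twice the unconstrained minimax error, while accepting only 10% more load gives eleven times that error. The proof also shows that no fixed $\rho<1$ is feasible in the limit.

Theorem 1 shows that a change of schedule alone does not give this improvement for estimators of the form (3). For two standard regimens, a change of estimator alone does not give it either.

**Corollary 1 (Standard regimens).** *Consider simple random testing with daily probability $1/m$, or once-per-period testing on a day drawn uniformly and independently in each period of $m$ days. Under Assumptions 1–5, in the limit (2) with $a\ge m^2$, every estimator eventually has risk at least $c'am^2/\log m$, where $c'>0$ is an absolute constant.*

In particular, the corollary applies to any real-time filter of the daily HT estimates.

## 4. Scheduled Testing with Symptoms, Contact Tracing and False Negatives

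We now drop Simplifying Assumption 5. The multiscale schedule continues unchanged after a negative triggered test. An individual who tests positive on a day in the gap $(u,v]$ receives the weight

$$
\begin{cases}
\eta^{-1}\{\psi_t(u,v)-(1-\eta)\,\psi_t(v,v+G_i)\} & \text{if that day is } v,\\[2pt]
\psi_t(u,v) & \text{if that day is before } v.
\end{cases} \tag{6}
$$

Let $\hat A(t)$ be the sum of these weights over positive tests through day $t$. No stratification by symptom or tracing history is needed, so no rule for untested strata is needed either.

**Theorem 5 (Unbiased estimator with triggered tests).** *Under Assumptions 1–4 and the multiscale regimen, let $J$ be balanced and put $\tau=(1-\eta)/\eta^2$. Then $\mathbb E\{\hat A(t)-A(t)\}=0$ for every epidemic and day. If $\eta=1$ or $J\ge0$, then*

$$\mathbb E\{\hat A(t)-A(t)\}^2\le a\{(1+2\tau)\mathcal V(J)+\tau\,\mathbb EG\}.$$

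The argument is counterfactual. A case found by a triggered test receives the expected weight it would have received had its scheduled tests continued.

**Corollary 2 (Minimax risk with triggered tests).** *Under Assumptions 1–4 with $\eta=1$, the conclusion of Theorem 4 holds, using the weights (6). For fixed $\eta<1$, in the limit (2),*

$$\frac3{\pi^2}-o(1)\ \le\ \frac{\mathcal R(m,\infty)}{am\log^2m}\ \le\ \frac{1+2\tau}3+o(1).$$

The data analysis of Lee, Yang, Rempala and Schnell (2026) takes sensitivity 0.832 and specificity 1. For these values the two constants are about 0.30 and 0.50.

## 5. Numerical Comparison

Table 2 evaluates the exact expressions of Theorems 2 and 3(a) with $b=2m$, perfect tests and constant incidence. It compares them with the low-incidence, long-follow-up value of the bound in Theorem 1. The entries are computed from the formulas and are not simulated.

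**Table 2.** Mean squared error (MSE) and mean number infectious, each divided by $a$.

| $m$ | MSE, multiscale | MSE lower bound, HT and TPR | Infectious, multiscale | Infectious, simple random | Infectious, rotation |
|---|---|---|---|---|---|
| 7 | 26.6 | 36 | 6.1 | 7 | 4 |
| 30 | 297 | 841 | 26.5 | 30 | 15.5 |
| 90 | 1,478 | 7,921 | 81.1 | 90 | 45.5 |
| 365 | 9,887 | 132,496 | 336.0 | 365 | 183 |

At each budget shown, the proposed method has a smaller error and leaves fewer people infectious than simple random testing with the TPR. The gain in precision is modest for weekly testing, nearly threefold for monthly testing and more than thirteenfold for annual testing.

## 6. Discussion

Unequal times since the last test are the reason that the TPR is biased under repeated testing. When spread deliberately over all scales, they also reveal when infections occurred. Under our assumptions this reduces the error from order $am^2$ to order $am\log^2m$, at a cost in isolation that Theorem 4 determines to first order.

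The gain is largest for large $m$, where the absence of undetected recoveries is plausible mainly for persistent infections. Exchangeability would fail if people changed their behavior in response to their assigned cycle. The lower bound is a worst case over incidence curves and is proved for epidemics without triggered tests. Smooth incidence, informative symptoms, pooled tests or viral load measurements could allow smaller errors. At practical budgets, the exact formula of Theorem 2 should be used in place of the asymptotic constant.

We have not determined the sharp constant for $\eta<1$, and we have not treated false positives or clearance.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Write $\pi_t=\mathbb P[t\in Z]$. Condition on the schedules and all results before day $t$, and denote conditional moments by $\mathbb E'$ and $\operatorname{Var}'$. Nonremoved individuals are then independently Well on day $t$, with probabilities $s_i=(1-\lambda t)/(1-\lambda U_i)$.

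Let $N$ and $N'$ count the Well individuals who are tested and untested on day $t$, respectively, and put $\mu=\mathbb E'N'$. The error is $\{\omega(t)-1\}N-N'$, and $N$ and $N'$ are conditionally independent. When $D_+(t)>0$, its conditional second moment is therefore at least

$$\min_z\mathbb E'(zN-\mu)^2=\frac{\mu^2\operatorname{Var}'N}{\mathbb E'N^2}\ge\frac{\mu^2\operatorname{Var}'N}{D_+(t)^2}.$$

By the strong law, $\mu/M\to(1-\pi_t)(1-\lambda t)$, and $D_+(t)/M$ has a limit in $(0,\pi_t]$. Also,

$$\frac{\operatorname{Var}'N}{M}\to\mathbb E\big[\mathbf 1\{t\in Z\}(1-\lambda U)s(1-s)\big]=\lambda\,\mathbb E\big[\mathbf 1\{t\in Z\}(t-U)s\big]\ge\lambda(1-\lambda T)\zeta_t .$$

Fatou's lemma and $(1-\pi_t)/\pi_t\ge m-1$ give the result. ∎

### A.2 Proof of Theorem 2

Let $\xi_i$ consist of the schedule of individual $i$ and the variables $F_i(\cdot)$, extended beyond day $T$. The $\xi_i$ are independent copies of a variable $\xi$ and are independent of $V$. The following lemma is the usual principle of deferred decisions.

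**Lemma 1.** *Under Assumptions 1–3 and the multiscale regimen, let $\varepsilon$ be a bounded function and $\Sigma=\sum_{i:O_i\le t}\varepsilon(O_i,\xi_i)$. Then*

$$\mathbb E\Sigma=\sum_{x\le t}\mathbb En_x\,\mathbb E\varepsilon(x,\xi).$$

*If $\mathbb E\varepsilon(x,\xi)=0$ for all $x\le t$, then*

$$\mathbb E\Sigma^2=\sum_{x\le t}\mathbb En_x\,\mathbb E\varepsilon(x,\xi)^2.$$

*Proof.* Let $\mathcal F_x$ be generated by $V$ and $\{(i,O_i,\xi_i):O_i<x\}$. By Assumption 3, the set of individuals with onset on day $x$ is $\mathcal F_x$-measurable.

Fix a set $B$ of individuals. Whether $B=\{i:O_i<x\}$, and the onsets in $B$ on that event, can be determined from $V$ and $(\xi_i)_{i\in B}$: run the mechanism through day $x-1$, stopping if anyone outside $B$ has an onset. Hence, given $\mathcal F_x$, the $\xi_i$ with $O_i\ge x$ are independent copies of $\xi$. This proves the first identity.

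In the centered case, the sums $\sum_{i:O_i=x}\varepsilon(x,\xi_i)$ are martingale differences with conditional variances $n_x\mathbb E\varepsilon(x,\xi)^2$. This proves the second. ∎

Under Simplifying Assumption 5, an infection is detected at the end of the gap $(u,v]$ containing its onset $x$. Thus $\hat A(t)-A(t)=\Sigma$, with $\varepsilon(x,\xi)=\psi_t(u,v)-1$.

Let $x=t-n$. With probability $h(n)$ we have $v>t$, and then $\varepsilon=-1$. For $0\le j\le n<k\le b-1$, the gap equals $(t-k,t-j]$ with probability $w/(k-j)$, and then $\varepsilon=(k-j)J(j,k)/w$. In all other cases $\varepsilon=0$. By (4), $\mathbb E\varepsilon(x,\xi)=0$. Moreover,

$$\mathbb E\varepsilon(t-n,\xi)^2=h(n)+\frac1w\sum_{j\le n<k}(k-j)J(j,k)^2 .$$

Each pair $(j,k)$ appears for $k-j$ values of $n$, and $\sum_{n\ge0}h(n)=(\mathbb EG-1)/2$. Therefore

$$\sum_{n\ge0}\mathbb E\varepsilon(t-n,\xi)^2=\mathcal V(J), \tag{7}$$

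and Lemma 1 gives the first two claims.

An individual with onset $t-n$ is Infectious on day $t$ exactly when none of the days $t-n,\dots,t-1$ is scheduled. This has probability 1 for $n=0$ and $h(n-1)$ for $n\ge1$. Lemma 1 gives the third claim. Only terms with $n\le b-1$ contribute to these sums, which gives the cases of equality. ∎

### A.3 Proof of Theorem 3

(a) For $k\le b-1$ we have $1-kw=\mathbb P[G>k]\ge0$. Hence

$$\sum_{j\le n<k}J^\circ(j,k)=(n+1)\,\mathbb E\sum_{n<k<G}\frac1{k(k+1)}=h(n).$$

The norm follows from $\sum_{g=1}^kg^2=k(k+1)(2k+1)/6$. The bound follows from $(2k+1)/(k+1)\le2$.

(b) Expanding $(1-z)^{-2}$ in a power series and then changing variables gives

$$\int_0^1\frac{\log^2z}{(1-z)^2}\,dz=\int_1^\infty\frac{\log^2r}{(r-1)^2}\,dr=\int_0^\infty\log^2\Big(1+\frac1s\Big)ds=\frac{\pi^2}3=\frac1c. \tag{8}$$

Let $K(x,y)=c\log(y/x)/(y-x)^2$ for $0<x<y$. For every $s>0$, the substitution $y=rx$ gives

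$$\int_0^s\!\!\int_s^\infty K\,dy\,dx=c\int_1^\infty\frac{\log r}{(r-1)^2}\int_{s/r}^s\frac{dx}x\,dr=1 .$$

For $0\le j\le b-1$ and $j<k\le b-1$, define

$$J_0(j,k)=\int_j^{j+1}\!\!\int_k^{k+1}K\,dy\,dx,\qquad \alpha_j=\int_j^{j+1}\!\!\int_b^\infty K\,dy\,dx,\qquad \beta_j=\mathbb E\frac{\mathbf 1\{G>j\}}G .$$

Put $d=\alpha-\beta$ and

$$J_1(j,k)=\frac{d_j-d_k}{b},\qquad J^*=J_0+J_1. \tag{9}$$

*Balance.* Both $\alpha$ and $\beta$ are probability vectors, so $\sum_jd_j=0$. For $0\le n\le b-1$,

$$\sum_{j\le n<k}J_0(j,k)=1-\sum_{j\le n}\alpha_j,\qquad \sum_{j\le n<k}J_1(j,k)=\sum_{j\le n}d_j .$$

These add to $1-\sum_{j\le n}\beta_j=h(n)$.

*Norm of $J_1$.* By scaling, $\alpha_j=\int_{j/b}^{(j+1)/b}f(z)\,dz$, where

$$f(z)=\int_1^\infty K(z,y)\,dy=-c\Big\{\frac{\log z}{1-z}+\frac{\log(1-z)}z\Big\}.$$

Cauchy–Schwarz and (8) give $b\sum_j\alpha_j^2\le\int_0^1f^2\le4c$. Since $\beta_j\le1/m$, we also have $\sum_j\beta_j^2\le1/m$. Thus

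$$\|J_1\|^2\le\sum_{j<k}(d_j-d_k)^2=b\sum_jd_j^2\le b\sum_j(\alpha_j^2+\beta_j^2)\le4c+b/m .$$

*Norm of $J_0$.* Let $e_{jk}$ be the integral of $(y-x)^2K^2$ over the cell $[j,j+1]\times[k,k+1]$. By (8), $\int_0^y(y-x)^2K^2\,dx=c/y$. Hence $\sum_{j<k}e_{jk}\le c\log b$ and $e_{0k}\le c/k$. Since $(y-x)K\le c/x$, we also have $e_{jk}\le c^2/j^2$ for $j\ge1$.

If $g=k-j\ge2$, the integral of $(y-x)^{-2}$ over the cell is $\log\{g^2/(g^2-1)\}\le1/(g^2-1)$. Cauchy–Schwarz then gives

$$g^2J_0(j,k)^2\le e_{jk}+\frac{e_{jk}}{g^2-1}.$$

The last terms sum to at most $c/4$ for $j=0$, and to at most $(3/4)c^2\pi^2/6=3c/8$ for $j\ge1$.

If $g=1$, then $J_0(0,1)\le1$ and $J_0(j,j+1)\le(2\log2)c/j$ for $j\ge1$. The squares of these sum to at most $1+c$. Altogether,

$$\|J_0\|^2\le c\log b+1+\tfrac{13}{8}c\le c\log b+\tfrac32 .$$

The triangle inequality completes the proof. ∎

### A.4 An Information Inequality

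Fix $\delta\in(0,1)$ and suppose $\kappa<1$. Draw an independent epidemic by taking $\theta_1,\dots,\theta_T$ independently from the density

$$\frac{2}{\delta a}\sin^2\frac{\pi(a-\theta)}{\delta a},\qquad (1-\delta)a\le\theta\le a .$$

This density vanishes at both endpoints and has Fisher information $4\pi^2/(\delta a)^2$. In the lower bounds below, expectations include this prior. The *length* $g$ of a test is the time since the individual's previous test, or since day 0 if there is none.

**Lemma 2.** *Suppose that tests are perfect and that their expected number is at most $MT/m$. Let $\ell\ge1$ be an integer, put $\Lambda=\log(\ell+1)$, and assume $(\ell+1)\Lambda\le T$. Put $\iota(g)=\min\{\pi^2/3,\ 2(\ell+1)/g\}$. Then all estimators satisfy*

$$\frac1T\sum_t\mathbb E\{\hat A(t)-A(t)\}^2\ \ge\ \frac{\Lambda^2\,(1-\kappa-\ell/T-\ell/m)_+^2}{\dfrac{8\pi^2}{(\delta a)^2}+\dfrac{\mathbb E\sum_{\rm tests}\iota(g)}{(1-\kappa)^3(1-\delta)\,aMT}} .$$

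*Proof.* We may assume that the left side is finite. Include the program's randomization in the data, and put

$$\Theta(v)=\sum_{x\le v}\theta_x,\qquad p(u,v)=\frac{\Theta(v)-\Theta(u)}{M-\Theta(u)} .$$

For a fixed randomization, any history of results restricts each $O_i$ to an interval and imposes no other restriction. Given $\theta$ and the history, the onsets therefore remain independent. In particular, a test on day $v$ of someone last negative on day $u$ is positive with conditional probability $p(u,v)$. The likelihood through day $t$ is the product of the factors $p^Y(1-p)^{1-Y}$ over the tests performed. Furthermore,

$$\mu_t:=\mathbb E[A(t)\mid\theta,\text{data through }t]=\#\{\text{positives through }t\}+\sum_ip(U_i,t).$$

The sum is over individuals without a positive result, and $U_i\le t$ is the day of the latest test, or 0 if there is none.

*Step 1: integration by parts.* For $\ell\le t\le T$ and $0\le v\le t$, define

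$$\Gamma_t(v)=\log_+\frac{\ell+1}{t-v+1},\qquad \partial_t=\sum_{x=1}^t\{\Gamma_t(x)-\Gamma_t(x-1)\}\frac{\partial}{\partial\theta_x},$$

where $\log_+=\max(\log,0)$. Then $\Gamma_t(t)=\Lambda$, $\Gamma_t(v)=0$ for $v\le t-\ell$, and $\partial_t\Theta(v)=\Gamma_t(v)$. With $\Delta_t=\Gamma_t(v)-\Gamma_t(u)$,

$$\partial_tp(u,v)=\frac{\Delta_t+p(u,v)\Gamma_t(u)}{M-\Theta(u)}\ge0. \tag{10}$$

Let $S_t$ be $\partial_t$ applied to the logarithm of the prior density times the likelihood through day $t$. For each randomization there are finitely many histories. Integrating by parts in $\theta$ for each of them gives

$$\mathbb E[\{\hat A(t)-\mu_t\}S_t]=\mathbb E\,\partial_t\mu_t .$$

Also $\mathbb E\{\hat A(t)-\mu_t\}^2\le\mathbb E\{\hat A(t)-A(t)\}^2$. By Cauchy–Schwarz,

$$\Big(\sum_{t\ge\ell}\mathbb E\,\partial_t\mu_t\Big)^2\le\sum_{t}\mathbb E\{\hat A(t)-A(t)\}^2\ \sum_{t\ge\ell}\mathbb ES_t^2. \tag{11}$$

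*Step 2: the change in the target.* By (10), every term of $\partial_t\mu_t$ is nonnegative. Each individual with no positive result and no test in $(t-\ell,t]$ contributes at least $\Lambda/M$. The expected number of positives is at most $\kappa M$, and each test lies in at most $\ell$ of these windows. Hence

$$\sum_{t\ge\ell}\mathbb E\,\partial_t\mu_t\ge\Lambda T(1-\kappa-\ell/T-\ell/m)_+ . \tag{12}$$

*Step 3: the information.* The squared coefficients of $\partial_t$ sum to at most $\sum_{n\ge1}n^{-2}<2$. Given $\theta$, the scores of successive tests are martingale differences. Therefore

$$\mathbb ES_t^2\le\frac{8\pi^2}{(\delta a)^2}+\mathbb E\sum_{\text{tests through }t}\frac{(\partial_tp)^2}{p(1-p)} .$$

Consider a test on day $v$ with length $g=v-u$. If $\Gamma_t(u)>0$, each increment of $\Gamma_t$ on $(u,v]$ is at least $1/(\ell+1)$, so $g\le(\ell+1)\Delta_t$. It follows that

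$$p\,\Gamma_t(u)\le\frac{a(\ell+1)\Lambda\Delta_t}{M(1-\kappa)}\le\frac{\kappa\Delta_t}{1-\kappa}.$$

This bound is trivial if $\Gamma_t(u)=0$. Thus (10) gives

$$\frac{(\partial_tp)^2}{p(1-p)}=\frac{\{\Delta_t+p\,\Gamma_t(u)\}^2}{\{\Theta(v)-\Theta(u)\}\{M-\Theta(v)\}}\le\frac{\Delta_t^2/g}{(1-\kappa)^3(1-\delta)aM}.$$

With $n=t-v+1$, we have

$$0\le\Delta_t\le\min\Big\{\log\Big(1+\frac gn\Big),\ \log_+\frac{\ell+1}n\Big\}.$$

Both bounds decrease in $n$. The integrals of their squares over $(0,\infty)$ are $g\pi^2/3$, by (8), and $2(\ell+1)$. Summing over target days therefore gives $\sum_t\Delta_t^2/g\le\iota(g)$ for each test.

Hence $T^{-1}\sum_{t\ge\ell}\mathbb ES_t^2$ is at most the denominator in the lemma. Combining this with (11) and (12) completes the proof. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

*Upper bound.* For finite $\rho$, take $b=\lfloor\rho m\rfloor$. Then $w\sim(1-1/\rho)/(m\log m)$, so $(b-1)w\le1$ for large $m$. Theorem 2 gives (1), because $\mathbb EG+1\le b+1\le\rho(m+1)$. Theorem 3(b) gives

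$$\mathcal V(J^*)\le\{c+o(1)\}\frac{m\log^2m}{1-1/\rho}.$$

For $\rho=\infty$, apply this with arbitrarily large finite $\rho$.

*Lower bound.* The risk is at least the prior average in Lemma 2. Take $\ell=\lfloor m/\log^2m\rfloor$. By (2), the lemma applies for large $m$, its numerator is $\{1-o(1)\}\log^2m$, and $8\pi^2/(\delta a)^2=o\{1/(am)\}$.

Call a test *long* if its length exceeds $m/\log m$, and let $L$ be the number of long tests. For long tests, $\iota(g)=o(1)$ uniformly. Hence

$$\mathbb E\sum_{\rm tests}\iota(g)\le\frac{\pi^2}3\Big(\frac{MT}m-\mathbb EL\Big)+o\Big(\frac{MT}m\Big). \tag{13}$$

Suppose $\rho<\infty$. Split each individual's nonremoved days into consecutive spells, ending a spell at each test and at day $T$. At most $M$ spells end without a test.

Given $\theta$ and the data before day $t$, a nonremoved individual last tested on day $u<t$ is Infectious with probability $p(u,t)\ge(1-\delta)a(t-u)/M$. Over a spell of length $g$, the values $t-u$ sum to at least $g^2/2$. Therefore (1) implies

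$$\mathbb E\sum_{\rm spells}g^2\le\frac{\rho(m+1)MT}{1-\delta}.$$

All spells together have expected length at least $(1-\kappa)MT$. Those ending in a test that is not long have expected total length at most $MT/\log m$. There are at most $L+M$ other spells, and Cauchy–Schwarz applied to them gives

$$\{1-o(1)\}(MT)^2\le(\mathbb EL+M)\,\frac{\rho(m+1)MT}{1-\delta}.$$

Since $M=o(MT/m)$,

$$\mathbb EL\ge\Big\{\frac{1-\delta}\rho-o(1)\Big\}\frac{MT}m. \tag{14}$$

This holds trivially for $\rho=\infty$. For $\rho<1$ and $\delta<1-\rho$, it would contradict the budget, as claimed in Section 3.4.

All error terms are uniform over programs. Lemma 2, (13) and (14) therefore give

$$\liminf\frac{\mathcal R(m,\rho)}{am\log^2m}\ge\frac{c(1-\delta)}{1-(1-\delta)/\rho}.$$

Letting $\delta\downarrow0$ proves Theorem 4. ∎

*Proof of Corollary 1.* Apply Lemma 2 with $\ell=1$ and $\delta=1/2$, so that $\iota(g)\le4/g$. Under either regimen, a given day is scheduled with probability $1/m$, and two given days with probability at most $1/m^2$. The expected number of tests of length $g$ is thus at most $MT/m^2+M/m\le2MT/m^2$.

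Using this bound for $g\le m$ and the budget for $g>m$,

$$\mathbb E\sum_{\rm tests}\iota(g)\le(8H_m+4)\frac{MT}{m^2}.$$

Since $a\ge m^2$, the denominator in Lemma 2 is $O\{\log m/(am^2)\}$. The numerator tends to $\log^22$. ∎

### A.6 Proofs of Theorem 5 and Corollary 2

Put $q=1-\eta$. For a given schedule, number the gaps consecutively and write $\psi_r$ for the value of $\psi_t$ on gap $r$. Let $\chi_r=(\psi_r-q\psi_{r+1})/\eta$.

Suppose the onset $x\le t$ lies in gap $r$. Let $N$ count the scheduled days from $x$ onward that precede the first one with $F_i=1$. Define the *counterfactual weight* of the individual as $\chi_{r+N}$, which is a function of $(x,\xi_i)$. Let $\tilde A(t)$ be the sum of these weights over individuals with $O_i\le t$.

*Step 1: moments of the counterfactual weight.* For fixed $x$ and a fixed schedule, $\mathbb P[N=n]=\eta q^n$. The mean of $\chi_{r+N}$ is the telescoping sum

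$$\sum_{n\ge0}q^n(\psi_{r+n}-q\psi_{r+n+1})=\psi_r .$$

Conditioning on the first test shows that its variance $\sigma_r^2$ satisfies

$$\sigma_r^2=\frac q\eta(\psi_r-\psi_{r+1})^2+q\sigma_{r+1}^2 .$$

Since $\sigma_r=0$ for large $r$, iterating and summing gives $\sum_r\sigma_r^2=\tau\sum_r(\psi_r-\psi_{r+1})^2$. Each gap contains $G$ days. By Lemma 1 and the computation leading to (7), $\tilde A(t)-A(t)$ has mean zero and

$$\mathbb E\{\tilde A(t)-A(t)\}^2\le a\Big\{\mathcal V(J)+\tau\,\mathbb E\Big[G\sum_r(\psi_r-\psi_{r+1})^2\Big]\Big\}. \tag{15}$$

If $\eta=1$, the second term vanishes. Otherwise suppose $J\ge0$. Let $s$ index the last gap ending by day $t$, and put $\phi_r=\psi_r-1\ge0$ for $r\le s$. Then

$$\sum_r(\psi_r-\psi_{r+1})^2=\sum_{r<s}(\phi_r-\phi_{r+1})^2+(1+\phi_s)^2\le2\sum_{r\le s}(\phi_r^2+\phi_r)+1 .$$

The gap probabilities in A.2 and condition (4) give

$$\mathbb E\Big[G\sum_{r\le s}\phi_r^2\Big]=\frac{\|J\|^2}{w},\qquad \mathbb E\Big[G\sum_{r\le s}\phi_r\Big]=\sum_{j<k}(k-j)J(j,k)=\sum_{n\ge0}h(n)=\frac{\mathbb EG-1}2 .$$

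The expectation on the right of (15) is therefore at most $2\mathcal V(J)+\mathbb EG$.

*Step 2: the observed weight.* Let $\mathcal H$ be generated by $V$, all schedules, and all onsets, tests and results through day $t$. The process consults $F_i(v)$ only when individual $i$ is tested on day $v$. Given $\mathcal H$, the unconsulted variables thus remain independent Bernoulli$(\eta)$. There are three cases for an individual with $O_i\le t$.

1. After a scheduled positive result by day $t$, the counterfactual weight equals the weight in (6).
2. After a triggered positive result by day $t$ inside gap $r$, all scheduled tests since onset were negative, and the later $F_i$ are unconsulted. The conditional mean of the counterfactual weight is $\psi_r$, as in (6).
3. Without a positive result by day $t$, the counterfactual detection occurs after $t$ and has weight zero.

Hence $\hat A(t)=\mathbb E[\tilde A(t)\mid\mathcal H]$. Since $A(t)$ is $\mathcal H$-measurable, the tower property and Jensen's inequality prove Theorem 5. ∎

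*Proof of Corollary 2.* For $\eta=1$, a triggered test can only bring an individual's removal forward, so the proof of the load bound in A.2 still applies. Theorem 5 gives the same error bound as before. The lower bound used only independent epidemics, which remain in the class.

For $\eta<1$, apply Theorem 5 with $J^\circ$ and $b=\lfloor\rho m\rfloor$, and then let $\rho\to\infty$. This gives the upper bound.

For the lower bound, fix a program for tests of sensitivity $\eta$. Under an independent epidemic it can be emulated with perfect tests, by multiplying each result by an independent Bernoulli$(\eta)$ variable. Once an individual is known to be infected, that individual's later results can be generated without testing. The emulation uses no more tests and preserves the joint law of $\hat A(t)$ and $A(t)$. Lemma 2 and (13), with $\mathbb EL\ge0$ and $\delta\downarrow0$, give the stated bound. ∎

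## References

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics* **8**, 285–298.

Doyle, P. G. and Snell, J. L. (1984). *Random Walks and Electric Networks*. Mathematical Association of America.

Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. N. (2010). Differential privacy under continual observation. *Proceedings of STOC*.

Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K. and Thakurta, A. (2019). Amplification by shuffling: from local to central differential privacy via anonymity. *Proceedings of SODA*. arXiv:1811.12469.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Henzinger, M., Upadhyay, J. and Upadhyay, S. (2023). Almost tight error bounds on differentially private continual counting. *Proceedings of SODA*.

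Kettlitz, R. J. N., Fang, F. et al. (2026). Factors shaping epidemic observability in cohort-based surveillance with self-testing and digital reporting. arXiv:2612.44960.

Larremore, D. B., Wilder, B., Lester, E. et al. (2021). Test sensitivity is secondary to frequency and turnaround time for COVID-19 screening. *Science Advances* **7**, eabd5393.

Lee, J., Rempala, G. A. and Schnell, P. M. (2026). Kalman filtering and smoothing for improving precision in Horvitz–Thompson estimation of infectious disease prevalence. arXiv:2609.09325.

Lee, J., Yang, J., Rempala, G. A. and Schnell, P. M. (2026). A counterfactual framework for estimating infectious disease prevalence under repeated testing with symptomatic and contact-tracing components. arXiv:2609.09389.

Mahmoody, A., Kornaropoulos, E. M. and Upfal, E. (2015). Optimizing static and adaptive probing schedules for rapid event detection. arXiv:1509.02487.

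Nijman, T., Verbeek, M. and van Soest, A. (1991). The efficiency of rotating-panel designs in an analysis-of-variance model. *Journal of Econometrics* **49**, 373–399.

Patterson, H. D. (1950). Sampling on successive occasions with partial replacement of units. *Journal of the Royal Statistical Society, Series B* **12**, 241–255.

Schnell, P. M., Wascher, M. and Rempala, G. A. (2024). Overcoming repeated testing schedule bias in estimates of disease prevalence. *Journal of the American Statistical Association*. arXiv:2304.08559.
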